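\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prb}{Problem}[section]
\newenvironment{pf}{\noindent\textbf{Proof.}}{\hfill$\blacksquare$\medskip}
\newcommand{\SO}{\mathsf{SO}(3)}
\newcommand{\J}{\mathcal{J}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Nmin}{\mathcal{N}_{\min}}
\newcommand{\Next}{\mathcal{N}_{\mathrm{ext}}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\step}[1]{\smallskip\emph{\textbf{#1.}}}

\begin{document}
\title{Counting Locally Optimal Minimum-Effort Maneuvers on $\SO$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We count the locally optimal ways of steering a rigid body between prescribed states in a fixed time, the cost being the integral of the squared torque. Suppose that the three moments of inertia are distinct. For every initial state and almost every terminal state, the logarithm of the number of local minimizers of cost at most $E$ has exact order $\sqrt E\log\log E/\log E$ as $E\to\infty$. The same holds for the number of extremals. For arbitrary boundary velocities, including rest-to-rest data, and boundary attitudes with non-parallel intermediate axes, we find $\exp(c\sqrt E/\log E)$ local minimizers separated by cost barriers of height $cE^{3/4}$. If instead two moments coincide, the logarithm of either count is $O(E^{3/8})$ for almost every terminal state.
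\end{abstract}

\section{Introduction}

The subject of this paper is the number of solutions of the minimum control effort problem for a fully actuated rigid body. Hussein, Leok, Sanyal and Bloch \cite{HLSB,BHLS} discretize this problem on $\SO$, turn its first-order conditions into a root finding problem, and compute a rest-to-rest maneuver and a slew-up maneuver by Newton's method. Such a computation returns one root. We ask how many extremals the underlying problem has, and how many of them are local minimizers, which no local optimality test could reject.

One might expect very few. For a spherical body the extremals are Riemannian cubics \cite{NHP}, whose existence and multiplicity have been studied by topological methods \cite{GGP,Giambo}. These methods guarantee one minimizer in each homotopy class, and $\SO$ has only two classes. For geodesics, the average exponential growth rate of the number of connecting arcs is the topological entropy \cite{Mane}, which vanishes for the free rigid body. We know of no published estimate for the growth of either count in the problem of \cite{HLSB} with general inertia.

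Let $\Nmin(E)$ and $\Next(E)$ be the numbers of local minimizers and of extremals with cost at most $E$. For three distinct moments of inertia, any initial state and almost every terminal state, we prove that
\begin{equation}\label{main}
c\,\frac{\sqrt E\,\log\log E}{\log E}\le\log\Nmin(E)\le\log\Next(E)\le C\,\frac{\sqrt E\,\log\log E}{\log E}
\end{equation}
for all large $E$. This covers almost every slew-up maneuver. Rest-to-rest data form a null set. For them we prove the lower bound without the factor $\log\log E$, provided the initial and terminal intermediate axes are not parallel.

The minimizers are built from the tennis racket effect \cite{ACC,VMS}. With a budget $E$ the body can make about $\sqrt E$ turns about its intermediate axis, and can flip over once every $\log E$ turns at negligible cost. Each flip can be held at a preferred phase within any one of these $\log E$ turns. Counting the choices gives the order in (\ref{main}).

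Several tools are borrowed. Minimization in homotopy classes is used for fourth-order equations in \cite{KKV}. Imposing constraints and then proving them inactive follows \cite{Mather}, and here the proof rests on a Melnikov integral, as in \cite{HM}. Lemma \ref{flat} is a version of Montgomery's phase formula \cite{Mont}. The upper bound uses Yomdin's method \cite{Yomdin} with the algebraic lemma of Binyamini and Novikov \cite{BN}, who obtain the same ratio of logarithms as a bound on the tail entropy of analytic maps.

Section \ref{sec:prob} states the problem and collects facts about the free body. Section \ref{sec:lower} constructs the minimizers. Section \ref{sec:upper} bounds the number of extremals, for asymmetric and for symmetric bodies. Section \ref{sec:disc} returns to the discretization of \cite{HLSB}.

\section{The Continuous-Time Problem}\label{sec:prob}

\subsection{Problem Formulation}

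Identify $\mathfrak{so}(3)$ with $\mathbb R^3$ by $\hat xy=x\times y$. Let $A=\operatorname{diag}(a_1,a_2,a_3)>0$ be the inverse of the inertia matrix.

\begin{prb}\label{prob}
Minimize $\J=\frac12\int_0^T|\tau|^2\,dt$ subject to
\begin{enumerate}
\item the \emph{dynamics} $\dot R=R\hat\Omega$, $\dot M=M\times\Omega+\tau$, where $\Omega=AM$,
\item and the \emph{boundary conditions} $(R,\Omega)(0)=(R_0,\Omega_0)$, $(R,\Omega)(T)=(R_T,\Omega_T)$.
\end{enumerate}
\end{prb}

An \emph{admissible curve} is an $H^2$ curve $R$ satisfying the boundary conditions. Local minimality refers to the $H^2$ topology, and an \emph{extremal} is a critical point of $\J$. By rescaling time we take $T=1$. The letters $c,C$ denote positive constants that depend only on $A$ and the boundary data, and $S$ is a large parameter.

The spatial momentum $\Pi=RM$ satisfies $\dot\Pi=u:=R\tau$, so $2\J=\int|\dot\Pi|^2$. Let $q(t)=6t(1-t)$. There is a unique decomposition
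\[
\Pi=(1-t)\Pi_0+t\Pi_T+qv+w,\qquad v\in\mathbb R^3,\quad w(0)=w(1)=0,\quad \int_0^1w=0 .
\]
Put $L=|v|$, $n=v/L$ and $X=\int|\dot w|^2$. Since $\dot w$ is orthogonal to affine functions,
\begin{equation}\label{split}
2\J=|\Pi_T-\Pi_0|^2+12L^2+X,\qquad |w|^2\le t(1-t)X,\qquad \int_0^1\frac{|w|^2}{q}\le\frac X{36}.
\end{equation}
For the last inequality, expand $\dot w$ in Legendre polynomials of degrees $k\ge2$. Their primitives $w_k$ vanish at both ends and satisfy $-q\ddot w_k=6k(k+1)w_k$.

\subsection{The Necessary Conditions}

A variation $\delta R=R\hat W$ gives $\delta\Pi=R\big(W\times M+A^{-1}(\dot W+\Omega\times W)\big)$. Define $b$ by $\dot u=-RAb$. Integration by parts yields
\begin{equation}\label{var}
\delta\J=\int_0^1(b\times AM+M\times Ab-\dot b)\cdot W\,dt=-\int_0^1\dot P\cdot RW\,dt,\qquad P:=Rb-u\times\Pi ,
\end{equation}
at first in the sense of distributions. Thus $P$ is constant along an extremal. It follows that extremals are smooth, and that they are the admissible solutions of
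\begin{equation}\label{ext}
\dot R=R\widehat{AM},\quad \dot M=M\times AM+\tau,\quad \dot\tau=\tau\times AM-Ab,\quad \dot b=b\times AM+M\times Ab .
\end{equation}
The last equation is the linearized Euler equation. The curvature term displayed in \cite{HLSB} does not appear, because $\Omega$ takes values in a fixed vector space, where $\delta$ and $d/dt$ commute.

\subsection{The Separatrix of the Free Body}

Here and in Section \ref{sec:lower} we assume that
\begin{equation}\label{H}
a_1<a_2<a_3,\qquad R_Te_2\ne\pm R_0e_2 .
\end{equation}
Put $A_0=A-a_2I$ and $\lambda=\sqrt{(a_3-a_2)(a_2-a_1)}$, and define
\[
\xi(x),\ \eta(x)=\sqrt{a_3-a_2}\,x_3\pm\sqrt{a_2-a_1}\,x_1,\qquad \epsilon(x)=x\cdot A_0x=\xi(x)\eta(x).
\]
Euler's equation $x'=x\times Ax$ reads
\begin{equation}\label{euler}
\xi'=\lambda x_2\xi,\qquad \eta'=-\lambda x_2\eta,\qquad x_2'=\frac{a_3-a_1}{4\lambda}(\eta^2-\xi^2).
\end{equation}
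The separatrix $\Gamma=\{\epsilon=0\}$ in the unit sphere consists of two great circles, which $\pm e_2$ divide into four arcs. The two \emph{descending} arcs lie in $\{\eta=0\}$, are distinguished by the sign of $\xi$, and carry the solutions with $x_2=-\tanh\lambda s$. The two \emph{ascending} arcs lie in $\{\xi=0\}$, are distinguished by the sign of $\eta$, and carry $x_2=\tanh\lambda s$.

Fix a small $\epsilon_0>0$ and let $\B=\{|x|=1,\ |\epsilon(x)|<\epsilon_0\}$. The part of $\B$ with $|x_2|\le\frac12$ consists of four \emph{strips}, one around each arc, on which $|(x\times Ax)_2|\ge2\lambda/3$. The rest of $\B$ consists of two contractible pieces.

By (\ref{H}) we can choose circles $\Gamma_0,\Gamma_T\subset\Gamma$ with $R_Te_2\notin R_0\Gamma_0$ and $R_0e_2\notin R_T\Gamma_T$. The great circles $R_0\Gamma_0$ and $R_T\Gamma_T$ are then distinct. Let $\zeta_0,\zeta_T$ be unit normals to their planes, and let $n_*$ be a point of intersection. The points $R_0^\top n_*$ and $R_T^\top n_*$ are interior to arcs, where $d\epsilon\neq0$. Hence, for unit vectors $n$ near $n_*$,
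\begin{equation}\label{transv}
|n-n_*|\le C\big(|\epsilon(R_0^\top n)|+|\epsilon(R_T^\top n)|\big).
\end{equation}
Write $\bar m=R^\top n_*$. The set $\widetilde\B=\{R:\bar m\in\B\}$ is a circle bundle over $\B$ under the action $R\mapsto e^{\theta\hat n_*}R$.

\begin{lem}\label{flat}
There is a closed invariant one-form $\vartheta$ on $\widetilde\B$, smooth with bounded derivatives, such that
\[
\vartheta(R\hat{\bar m})=1,\qquad \vartheta(R\widehat{A\bar m})=a_2+O(|\epsilon(\bar m)|).
\]
\end{lem}

\begin{pf}
The form $\vartheta_0(R\hat\omega)=\bar m\cdot\omega$ has all these properties except closedness, and $d\vartheta_0$ is a constant multiple of the pulled-back area form. Let $\chi$ be the longitude about $e_2$. The forms $(\pm1-x_2)\,d\chi$ are primitives of the area form, smooth at $\pm e_2$ respectively, and they vanish on vectors tangent to $\Gamma$. On a strip they differ by $2\,d(\chi-\chi_0)$, where $\chi_0$ is the longitude of its arc. Cutting off $\chi-\chi_0$ joins them into one primitive on $\B$ that still vanishes along $\Gamma$. Its value on $x\times Ax$ is smooth and zero on $\Gamma$, hence $O(|\xi\eta|)$. Subtract the appropriate multiple of this primitive from $\vartheta_0$.
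\end{pf}

For a curve in $\widetilde\B$ we call $\Theta(t)=\int_0^t\vartheta(\dot R)$ its \emph{phase}.

\section{Lower Bounds}\label{sec:lower}

\subsection{Model Maneuvers}

A \emph{word} is a sequence of arcs $\sigma_0,\dots,\sigma_{K+1}$, alternately ascending and descending, with $R_0^\top n_*\in\sigma_0$ and $R_T^\top n_*\in\sigma_{K+1}$. We also require successive ascending arcs among $\sigma_1,\dots,\sigma_K$ to be different. For each $K$ of the appropriate parity there are at least $2^{(K-1)/2}$ words. Any six consecutive letters of a word include three different arcs.

Let $D=20\lambda^{-1}\log S$. Choose a word, and numbers $s_1^0<\dots<s_K^0$ in $[3D,S-3D]$ spaced at least $3D$ apart. For $S'\ge S$ we define a path in $\B$ on $[0,S']$ from three kinds of solutions of (\ref{euler}): the one that leaves $R_0^\top n_*$ at time $0$, those that pass the midpoint of $\sigma_j$ at time $s_j^0$, and the one that reaches $R_T^\top n_*$ at time $S'$. Follow each solution up to distance $D$ from the stated time, where it is within $O(S^{-20})$ of $\pm e_2$. Cut it off smoothly over a unit interval, and rest at $\pm e_2$ in between.

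Lift this path to a curve $Z$ in $\widetilde\B$ with $Z(0)=R_0$ and $\vartheta(Z')=a_2$. Increasing $S'$ rotates $Z(S')$ about $n_*$ at rate $a_2$. We may therefore choose $S'\in[S,S+2\pi/a_2]$ with $Z(S')=R_T$. By Lemma \ref{flat}, the body velocity of $Z$ is $AZ^\top n_*+g$ with $g,g'=O(S^{-2})$. The \emph{model maneuver} is
\[
R^0(t)=Z\Big(S'\int_0^tq\Big)\exp\hat W(t).
\]
Here $W$ is supported within $S^{-1/2}$ of $\{0,1\}$ and satisfies $W(0)=W(1)=0$, $\dot W(0)=\Omega_0$, $\dot W(1)=\Omega_T$, and $|W^{(i)}|\le CS^{(i-1)/2}$ for $i\le2$.

The curve $R^0$ is admissible. Without the last factor, its momentum would be $S'qn_*+O(1)$ in the $C^1$ norm. On the support of $W$ we have $|\Omega|\le CS^{1/2}$ and $|\dot\Omega|\le CS$, so that factor changes $\Pi$ by $O(1)$ and $\dot\Pi$ by $O(S^{1/2})$. Therefore
\begin{equation}\label{model}
v=Sn_*+O(1),\qquad X\le CS,\qquad \J(R^0)\le6S^2+CS .
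\end{equation}

\subsection{Minimizers with a Prescribed Word}

Fix small constants $\delta_0\ll r_0\ll\epsilon_0$. Let $\U$ be the set of admissible curves that satisfy
\begin{equation}\label{trap}
\max_t|\epsilon(\bar m)|\le\epsilon_0/2,\qquad |n-n_*|\le r_0,\qquad S/2\le L\le2S,\qquad X\le\delta_0^2S^{3/2}
\end{equation}
and are homotopic to $R^0$ in $\widetilde\B$ with fixed endpoints. It contains $R^0$. The next lemma shows that a curve in $\U$ cannot save much effort by making fewer turns.

\begin{lem}\label{rigid}
Let $R\in\U$ and $X\le\delta^2S^{3/2}$, where $S^{-1/2}\le\delta\le\delta_0$. Then, with $C$ independent of $\delta_0$ and of the model,
\[
|n-n_*|+\max_t|\epsilon(\bar m)|\le C\delta,\qquad 2\J\ge12S^2+\tfrac23X-CS\log S .
\]
\end{lem}

\begin{pf}
\emph{A change of time.} Let $I=[S^{-1/2},1-S^{-1/2}]$. By (\ref{split}), $|\Pi/(Lq)-n|\le C\delta$ on $I$. The total variation of $\Pi/(Lq)$ on $I$ is at most
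\[
\frac CL\int_I\Big(\frac{|\dot w|}q+\frac{|w|+1}{q^2}\Big)dt\le\frac CS\big(S^{1/4}\sqrt X+S^{1/2}\big)\le C\delta .
\]
On $I$ put $\ell=|\Pi|$ and $\nu=\Pi/\ell$. Outside $I$ put $\ell=Lq$, and extend $\nu$ continuously by constants. Then
\[
\max|\nu-n|+\int_0^1\big(|\dot\nu|+|\Pi-\ell\nu|\big)dt\le C\delta .
\]
Introduce $s(t)=\int_0^t\ell$ and $\bar s=s(1)\asymp S$, and denote $d/ds$ by a prime. The unit vector $m=R^\top\nu$ satisfies $|m-\bar m|\le2r_0$ and
\begin{equation}\label{pseudo}
m'=m\times Am+f,\qquad \int_0^{\bar s}\tilde f\,ds\le C\delta,\qquad \tilde f:=|f|+|M/\ell-m| .
\end{equation}

\emph{Flips.} Prolong $\bar m$ to all real $s$ by solutions of (\ref{euler}). Since $\bar m'=\bar m\times AM/\ell$, in a descending strip we have $\bar m_2'\le-\lambda/2$, up to an error that vanishes on $I$ and has integral $O(\delta)$. The opposite inequality holds in an ascending strip. So every visit to a strip lasts at most $3/\lambda$, and a visit that reaches $|\bar m_2|\le\frac14$ crosses the strip in the direction of its arc. Call such a visit a \emph{flip}. Outside the flips $|m_2|>\frac15$.

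The list of strip crossings, after cancellation of adjacent inverse pairs, is a homotopy invariant in $\B$. All our crossings are forward, so nothing cancels, and the flips are exactly $\sigma_0,\dots,\sigma_{K+1}$. By Gronwall's inequality and the smallness of $r_0$, the first and last flips occur within a bounded distance of $s=0$ and $s=\bar s$.

\emph{Distance from the separatrix.} We claim that, for a large constant $C_1$, every interval $I'\subset[0,\bar s]$ of length $C_1\log S$ satisfies
\begin{equation}\label{window}
\epsilon_*:=\max_{I'}|\epsilon(m)|\le S^{-2}+4\|A_0\|\int_{I'}|f|\,ds .
\end{equation}
Suppose not. Since $\epsilon(m)'=2A_0m\cdot f$, we have $|\epsilon(m)|\ge\epsilon_*/2$ on $I'$. So $\xi(m)$ and $\eta(m)$ keep their signs there, and $c\epsilon_*\le|\xi(m)|\le C$. By (\ref{euler}),
\[
(\log|\xi(m)|)'=\lambda m_2+O(|f|/\epsilon_*),
\]
and the last term has bounded integral. A subinterval meeting no flip therefore has length at most $C\log S$, with $C$ independent of $C_1$. For large $C_1$, the interval $I'$ contains six consecutive flips. These use only two arcs, because the signs of $\xi$ and $\eta$ are fixed. This contradiction proves (\ref{window}).

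It follows that $|\epsilon(m)|\le C\delta$ and $\int|\epsilon(m)|\,ds\le C(S^{-1}+\delta\log S)$. With (\ref{transv}), this gives the first assertion.

\emph{The length.} Let $Q(\nu)$ be the smallest rotation taking $\nu$ to $n_*$. The curve $Q(\nu)R$ is uniformly close to $R$ and projects to $m$. Its body velocity in the time $s$ is $Am$, up to an error of integral $O(\delta)$. Since $\vartheta$ is closed, Lemma \ref{flat} gives
\begin{equation}\label{phase}
\Theta(t)=a_2s(t)+O(1+\delta\log S).
\end{equation}
Homotopy invariance gives $\Theta(1)=a_2S'$, so $\bar s\ge S-C\log S$. On the other hand, Cauchy--Schwarz and (\ref{split}) give
\[
\bar s\le C+\int_0^1|qv+w|\le C+\Big(\int_0^1\frac{|qv+w|^2}q\Big)^{1/2}\le C+(L^2+X/36)^{1/2}.
\]
Thus $2\J\ge12(\bar s-C)^2+\frac23X$, which proves the second assertion.
\end{pf}

The set $\U$ is bounded in $H^2$, so a minimizing sequence has a subsequence that converges weakly and in $C^1$. The conditions defining $\U$ pass to the limit, and $\J$ attains its minimum on $\U$.

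By Lemma \ref{rigid}, the first two inequalities of (\ref{trap}) are always strict on $\U$, and $L=S/2$ is impossible. At a boundary point of $\U$ we thus have $L=2S$ or $X=\delta_0^2S^{3/2}$. In either case $\J\ge6S^2+\frac14\delta_0^2S^{3/2}$. By (\ref{model}) the minimizer is an interior point. Different words give disjoint sets $\U$, and we may take $K\asymp S/\log S$. With $S=\sqrt{E/7}$ we arrive at our first result.

\begin{thm}\label{deep}
Assume (\ref{H}), and let $\Omega_0,\Omega_T$ be arbitrary. For all large $E$, Problem \ref{prob} has at least $\exp(c\sqrt E/\log E)$ local minimizers of cost at most $E$ with the following property. Along any continuous path of admissible curves joining two of them, the cost rises at least $cE^{3/4}$ above its values at the ends.
\end{thm}

\subsection{Minimizers with Prescribed Flip Phases}

We now find many local minimizers for a single word. Assume in addition that
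\begin{equation}\label{G}
\zeta_0\cdot(n_*\times\Pi_0)\ne0\quad\text{or}\quad\zeta_T\cdot(n_*\times\Pi_T)\ne0 .
\end{equation}
This holds whenever $\Omega_T$ lies outside a plane determined by $A$, $R_0$ and $R_T$. As $n_*,\zeta_0,\zeta_T$ form a basis, we can define $P^*=P_nn_*+P_\perp$, with $P_\perp\perp n_*$, by
\begin{equation}\label{Pstar}
P_n=12/a_2,\qquad \zeta_0\cdot(P^*+6n_*\times\Pi_0)=0,\qquad \zeta_T\cdot(P^*-6n_*\times\Pi_T)=0 .
\end{equation}
Condition (\ref{G}) says that $P_\perp\ne0$. Put $k(s)=\lambda\sech\lambda s$ and
\[
k_0=\int_{\mathbb R}k\cos(a_2s)\,ds=\pi\sech\frac{\pi a_2}{2\lambda}>0,\qquad k_1=\int_{\mathbb R}sk\sin(a_2s)\,ds .
\]
The derivative of the cost with respect to the phase of a flip will turn out to be asymptotically proportional to
\[
\M(\phi)=-|P_\perp|\cos\phi\,\Big(k_1P_n+\frac{k_0^2}{2\lambda}|P_\perp|\sin\phi\Big).
\]
This function is not identically zero and has mean zero. Fix $\phi^-<\phi^+<\phi^-+2\pi$ with $\M(\phi^-)<0<\M(\phi^+)$.

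\step{The Constrained Problem}
Take the largest $K$ of the appropriate parity with $(4K+1)D\le S/3$, and fix a word. Follow the word along $\Gamma$ from $R_0^\top n_*$ to the midpoint of $\sigma_j$. Lift this path from $R_0$ with $\vartheta=0$, and call the endpoint $Q_j$. Let $\phi_j$ be the angle about $n_*$ from $P_\perp$ to the image under $Q_j$ of the tangent to $\sigma_j$ at its midpoint. For $j=1,\dots,K$ choose an integer $i_j$ such that the \emph{gate}
\[
G_j=[\phi^-,\phi^+]-\phi_j+2\pi i_j\quad\text{lies in}\quad a_2\,[\,S/3+4jD,\ S/3+(4j+1)D\,].
\]
For each $j$ there are at least $c\log S$ choices, and they are disjoint.

Form a model with $a_2s_j^0\in G_j$. Consider the curves in $\U$ for which, for every $j$, the function $\bar m_2$ vanishes at a time $t_j$ with $\Theta(t_j)\in G_j$. This condition is closed under uniform convergence and holds for $R^0$. Let $R$ minimize $\J$ among these curves. We shall prove that every $\Theta(t_j)$ is interior to its gate. Below, $o(\cdot)$ refers to $S\to\infty$ and is uniform in all the choices.

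Since $\J(R)\le\J(R^0)$, the curve $R$ is interior to $\U$. Lemma \ref{rigid} and (\ref{split}) give $X\le CS\log S$ and $L=S+O(\log S)$. We may therefore use the lemma and its proof with $\delta=S^{-1/5}$. By (\ref{phase}), the points $s_j=s(t_j)$ are more than $2D$ apart, and $t_j\in[\frac13,\frac23]$. They account for all flips other than the first and the last. Each is the only zero of $\bar m_2$ in its flip, and it is a simple zero.

Consequently $t_j$ and $\Theta(t_j)$ are $C^1$ functions of the curve near $R$, and
\[
\delta\big(\Theta(t_j)\big)=\Big[\vartheta(R\hat W)-\frac{\dot\Theta}{\dot{\bar m}_2}(\bar m\times W)_2\Big]_{t=t_j}=:\gamma_j\cdot W(t_j).
\]
Here $|\gamma_j|\le C$, $\gamma_j\cdot\Omega=0$ and $\gamma_j\cdot\bar m=1$. These $K$ differentials are independent. Hence $\delta\J=\sum\kappa_j\gamma_j\cdot W(t_j)$, where
\begin{equation}\label{kkt}
\kappa_j\ge0\ \text{ if }\Theta(t_j)=\min G_j,\qquad \kappa_j\le0\ \text{ if }\Theta(t_j)=\max G_j .
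\end{equation}
By (\ref{var}), equations (\ref{ext}) hold away from the $t_j$, the torque is continuous, and both $b$ and $R^\top P$ jump by $-\kappa_j\gamma_j$ at $t_j$. On $I$ we have $\tau=\dot\ell m+\ell^2f$, so the definition of $P$ gives
\begin{equation}\label{f}
\ell^3f=m\times(b-R^\top P),\qquad m\cdot b=\nu\cdot P .
\end{equation}
Put $B=S+\sup|b|+\sup|P|$ and $\beta=B/S^3\ge S^{-2}$. Then $|f|\le C\beta$ for $t\in[\frac14,\frac34]$.

\step{Estimates between Flips}
Let $s_0=0$ and $s_{K+1}=\bar s$, let $d(s)=\min_j|s-s_j|$, and let $\mu=\lambda/10$. By (\ref{ext}), (\ref{euler}) and (\ref{pseudo}),
\[
\xi(m)'=\lambda m_2\xi(m)+O(\tilde f),\qquad \xi(b)'=\lambda m_2\xi(b)+\lambda b_2\xi(m)+O(B\tilde f).
\]
The same equations hold for $\eta$ with $-\lambda$ in place of $\lambda$. On $(s_j,s_{j+1})$, outside bounded neighborhoods of the ends, $m_2$ has one sign and $\lambda|m_2|>2\mu$. Integrate the expanding coordinate backward from $s_{j+1}$ and the contracting one forward from $s_j$, first for $m$ and then for $b$. Since $|A_0x|\asymp|\xi(x)|+|\eta(x)|$, this gives
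\begin{equation}\label{gap}
|A_0m|+\frac{|A_0b|}B\le CF,\qquad F(s)=e^{-\mu d(s)}+\int_0^{\bar s}e^{-\mu|s-s'|}\tilde f(s')\,ds' .
\end{equation}
Let $I_j=[s_j-D,s_j+D]$ for $1\le j\le K$. On $I_j$ we have $F\le e^{-\mu|s-s_j|}+C\beta$, and at its ends $F\le C\beta$.

Consider the linearized energy
\[
H=b\cdot A_0m=\tfrac12\big(\xi(m)\eta(b)+\eta(m)\xi(b)\big)=O(BF^2).
\]
Polarizing the identity $A_0x\cdot(x\times Ax)=0$ shows that $H'=A_0b\cdot f$ on $I_j\setminus\{s_j\}$. At $s_j$, the function $H$ jumps by $-\kappa_j\gamma_j\cdot(Am-a_2m)=(a_2+o(1))\kappa_j$. Integrating $\epsilon(m)'$ and $H'$, we obtain
\begin{equation}\label{ids}
\int_{I_j}A_0m\cdot f\,ds=O(\beta^2),\qquad (a_2+o(1))\kappa_j=\Big[H\Big]_{s_j-D}^{s_j+D}-\int_{I_j}A_0b\cdot f\,ds .
\end{equation}
By (\ref{pseudo}), $\sum_jF(s_j\pm D)\le C\delta$, and so $\sum|\kappa_j|\le CB\delta$. In particular $P$ is constant up to $o(B)$.

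\step{The Value of $P$}
We have $u=L\dot qn+\dot w+O(1)$ and $|\dot u|\le CB$. Averaging over intervals of length $S^{-1/2}$ gives
\begin{equation}\label{u}
u=S\dot qn_*+o(B)\quad\text{on }[0,1].
\end{equation}
On $(0,s_1)$ the expanding coordinate is the one that vanishes on $\sigma_0$. It was integrated backward from $s_1$, so for $t\le\frac14$ its values on $m$ and on $b/B$ are $O(\delta)$. Hence $\zeta_0\cdot R_0b(0)=o(B)$, and $H=o(B)$ for $t\le\frac14$. In the same way, the contracting coordinate on $(s_K,\bar s)$ gives $\zeta_T\cdot Rb=o(B)$ at $t=1$. Since $Rb=P+u\times\Pi$, we find
\[
\zeta_0\cdot(P+6Sn_*\times\Pi_0)=o(B),\qquad \zeta_T\cdot(P-6Sn_*\times\Pi_T)=o(B).
\]
For $S^{-1/2}\le t\le\frac14$ we also have $n_*\cdot\dot u=-m\cdot Ab+o(B)=-a_2\,n_*\cdot P+o(B)$. Integrating and using (\ref{u}) gives $a_2\,n_*\cdot P=12S+o(B)$. Comparison with (\ref{Pstar}) now shows that
\begin{equation}\label{P}
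P=SP^*+o(B).
\end{equation}

Over a bounded $s$-interval without jumps, $|b|$ changes by a bounded factor. Also $|b|\le|P|+\ell^3|f|$ on $I$. Averaging over unit $s$-intervals gives $\sup|b|\le C\sup|P|+CS^3\delta$. With (\ref{P}), this yields $\beta\le C\delta$, and hence $D\beta\to0$.

\step{The Limit at a Flip}
Take any sequence of these minimizers with $S\to\infty$, and any indices $j\in\{1,\dots,K\}$. Shift $s_j$ to $0$. Pass to a subsequence along which $\sigma_j$ is fixed, $S/B\to\varkappa\in[0,1]$, $\Theta(t_j)+\phi_j\to\phi$ modulo $2\pi$, and $R$, $m$, $b/B$ converge locally uniformly. The jump of $b/B$ tends to zero. We denote the limits by $R,m,\bar b$.

The limit $R$ is a free motion over $\sigma_j$ with $Rm=n_*$. Let $\zeta$ be the unit normal to the plane of $\sigma_j$ for which $m'=k\,\zeta\times m$. The quadratic form of $A_0$ vanishes on this plane, so $A_0m$ is normal to it, and $A_0m=-k\zeta$. It follows that $(R\zeta)'=a_2\,n_*\times R\zeta$. Since $\vartheta$ is closed, along the sequence we have $R(t_j)=e^{\Theta(t_j)\hat n_*}Q_j+o(1)$. Therefore
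\[
\varrho(s):=P^*\cdot R(\zeta\times m)=|P_\perp|\cos(a_2s+\phi).
\]

The function $\bar b$ is a bounded solution of the linearized Euler equation. By (\ref{euler}), $\zeta\cdot\bar b$ is a multiple of $\cosh\lambda s$, and so it vanishes. The solutions in the plane are spanned by $m'$ and $m+sm'$. By (\ref{f}) and (\ref{P}), $m\cdot\bar b=\varkappa P_n$. Thus, for some $\alpha\in\mathbb R$,
\[
\bar b=\varkappa P_nm+z\,\zeta\times m,\qquad z=(\varkappa P_ns+\alpha)k,\qquad A_0\bar b=-z'\zeta .
\]
As $\ell/\ell(s_j)\to1$ on $I_j$, equation (\ref{f}) also gives $\ell(s_j)^3\,\zeta\cdot f/B\to z-\varkappa\varrho$.

Multiply the two identities (\ref{ids}) by $\ell(s_j)^3/B$ and $\ell(s_j)^3/B^2$ respectively. The boundary terms become $O(\beta)$. The integrands are bounded by $C(e^{-\mu|s|}+\beta)$, and $D\beta\to0$, so we may pass to the limit. The first identity gives $\int k(z-\varkappa\varrho)=0$. Since $\int k^2=2\lambda$, this means
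\[
\alpha=\varkappa\,\frac{k_0}{2\lambda}|P_\perp|\cos\phi .
\]
The second identity then gives
\begin{equation}\label{force}
\frac{\ell(s_j)^3\kappa_j}{B^2}\longrightarrow\frac1{a_2}\int_{\mathbb R}z'(z-\varkappa\varrho)\,ds=\frac\varkappa{a_2}\int_{\mathbb R}z\varrho'\,ds=\varkappa^2\M(\phi).
\end{equation}

It remains to exclude $\varkappa=0$. Suppose that $S/B\to0$. Then $P=o(B)$ by (\ref{P}). All the limits $\bar b$ vanish, so $b=o(B)$ at bounded distance from $s_1,\dots,s_K$. By (\ref{u}), $Rb=P+u\times\Pi$ is $o(B)$ at $t=0$ and $t=1$, hence also at bounded distance from $s_0$ and $s_{K+1}$. Where $d(s)\to\infty$, (\ref{gap}) and (\ref{f}) give $A_0m=o(1)$, $A_0b=o(B)$ and $m\cdot b=o(B)$, so again $b=o(B)$. Thus $\sup|b|=o(B)$, which contradicts the definition of $B$.

\step{Removing the Constraints}
If $\Theta(t_j)=\min G_j$ along a sequence, then $\phi=\phi^-$. By (\ref{force}), $\kappa_j<0$ eventually, contrary to (\ref{kkt}). The upper ends are excluded in the same way. So for large $S$ no constraint is active, and $R$ is a local minimizer of Problem \ref{prob}. Its flip phases determine the gates. We have therefore found $(c\log S)^K$ distinct local minimizers of cost at most $7S^2$, with $K\asymp S/\log S$. This proves the following theorem.

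\begin{thm}\label{pinned}
Assume (\ref{H}) and (\ref{G}). Then $\log\Nmin(E)\ge c\sqrt E\log\log E/\log E$ for all large $E$.
\end{thm}

\section{Upper Bounds}\label{sec:upper}

\subsection{The Shooting Map}

Fix the initial state and let the terminal state vary. Constants in this section do not depend on the terminal state. Consider a solution of (\ref{ext}) on $[0,1]$ with $\J\le S^2$. Then $|M|\le CS$. Multiplying $\dot u=-RAR^\top(P+u\times\Pi)$ by $qP$ and integrating gives
\[
c|P|^2\le|P|\int_0^1|u|(1+|\Pi|)\,dt,
\]
so $|P|\le CS^2$. The same equation shows that $|u|^2$ has total variation $O(S^3)$. Hence
\begin{equation}\label{apriori}
|M|\le CS,\qquad|\tau|\le CS^{3/2},\qquad|b|\le CS^{5/2},\qquad\int_0^1|b|\,dt\le CS^2 .
\end{equation}

By the area formula, the integral of $\Next(S^2)$ over all terminal states equals the integral, over these solutions, of the absolute Jacobian of the shooting map $(\tau(0),b(0))\mapsto(R(1),\Omega(1))$. Suppose this integral is at most $e^{\Psi(S)}$ for large $S$. Then $\sum_{i\ge i_0}2^{-i}e^{-\Psi(2^i)}\Next(4^i)$ is integrable, and so it is finite almost everywhere. If $\Psi$ is increasing, we conclude that for almost every terminal state
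\begin{equation}\label{ae}
\log\Next(E)\le\Psi(2\sqrt E)+\log E\quad\text{for all large }E .
\end{equation}

\subsection{The Asymmetric Body}

Let $a_1<a_2<a_3$. Put $s=St$, $x=M/S$, $y=\tau/S^{3/2}$ and $z=b/S^{5/2}$. Equations (\ref{ext}) become
\begin{equation}\label{scaled}
R'=R\widehat{Ax},\quad x'=x\times Ax+S^{-1/2}y,\quad y'=y\times Ax-Az,\quad z'=z\times Ax+x\times Az .
\end{equation}
By (\ref{apriori}), the solutions to be counted remain in a fixed cube of $\mathbb R^{18}$ for $0\le s\le S$. After rescaling $(\xi,\eta,x_2)$ to coordinates $(x_+,x_-,x_0)$, equation (\ref{euler}) reads
\begin{equation}\label{toda}
x_\pm'=\pm x_0x_\pm,\qquad x_0'=x_-^2-x_+^2 .
\end{equation}
This flow has saddles, but it amplifies relative errors in $x_\pm$ only polynomially.

\begin{lem}\label{box}
For each $C_0$ there is $C$ such that the following holds for large $\Lambda$. Let $x(0)$ be real with $|x(0)|\le C_0$. Let $\tilde x(0)$ be complex, and suppose that at $s=0$
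\begin{equation}\label{radii}
|\tilde x_\pm-x_\pm|\le\Lambda^{-9}|x_\pm|+e^{-C\Lambda},\qquad|\tilde x_0-x_0|\le\Lambda^{-9}.
\end{equation}
Then the solution $\tilde x$ of (\ref{toda}) exists and is bounded by $C$ on $[0,\Lambda]$.
\end{lem}

\begin{pf}
By Gronwall's inequality it suffices to prove this without the term $e^{-C\Lambda}$. Write $\tilde x_\pm=x_\pm e^{v_\pm}$ and $\tilde x_0=x_0+v_0$, where
\[
v_\pm'=\pm v_0,\qquad v_0'=x_-^2(e^{2v_-}-1)-x_+^2(e^{2v_+}-1).
\]
In the linearized system $v_++v_-$ is constant, and
\[
v_+''+2(x_+^2+x_-^2)v_+=2x_-^2(v_++v_-).
\]
The associated homogeneous equation has the solution $x_0$.

First let $x_+^2+x_-^2+x_0^2=1$, and assume by symmetry that $x_\pm\ge0$. The quantity $\Delta=x_0^2+(x_+-x_-)^2\le1$ is constant. Since $1-x_0^2\le(x_++x_-)^2\le2$, we have $\frac34\Delta\le x_0^2+x_0'^2\le2\Delta$. So for $\Delta\ne0$ the homogeneous planar system has a solution $e(s)$ with $|e|\asymp1$. In the frame $(e,e^\perp/|e|^2)$ this traceless system is strictly triangular, with a bounded entry. Its propagator is therefore $O(1+|s-s'|)$. The case $\Delta=0$ follows by continuity.

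For $|x|\le C_0$, scaling gives $|v'(s)|\le C\Lambda(|v(s')|+|v'(s')|)$ for homogeneous solutions $v$ and $s,s'\in[0,\Lambda]$. One integration bounds the homogeneous propagator by $C\Lambda^2$. Variation of constants bounds that of the full linearized system by $C\Lambda^3$. For the nonlinear system we get
\[
\max|v|\le C\Lambda^{-6}+C\Lambda^4\max|v|^2
\]
as long as $|v|\le1$. By continuity, $|v|\le\Lambda^{-5}$ on $[0,\Lambda]$.
\end{pf}

Take $\Lambda\sim c_0\log S$, with $c_0$ small and $S/\Lambda$ an integer. Let $\Phi$ be the time-$\Lambda$ map of (\ref{scaled}). About any point of the cube, take the complex polydisc with the radii (\ref{radii}) in $x$ and radius $1$ in the other coordinates. Consider a solution that starts in it. As long as $x$ stays within distance $1$ of the free solution, $R,y,z$ solve linear equations with bounded coefficients and are $O(e^{C\Lambda})$. That distance is then $O(S^{-1/2}e^{C\Lambda})$, which is less than $1$ for small $c_0$. So $\Phi$ is holomorphic and bounded by $S$ on the polydisc.

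A \emph{box} is the set of real points of such a polydisc after its radii have been divided by $3$. We use affine coordinates in which the box is $[-1,1]^{18}$. All sides of a box exceed $S^{-1}$. By placing the centers in geometric progression in $|x_\pm|$, we can cover the cube with $\Lambda^C$ boxes.

Write $\|g\|_r=\max_{|\alpha|\le r}\sup|\partial^\alpha g|/\alpha!$. We use the following result \cite[Theorem 1]{BN}. A semialgebraic subset of $[0,1]^d$ of dimension $6$, defined by polynomial equations and inequalities whose degrees sum to $\rho$, is covered by the images of at most $\operatorname{poly}_d(\rho)\,r^6$ maps from $(0,1)^6$ into it, each with $\|\cdot\|_r\le1$. We also use the composition estimate
\begin{equation}\label{comp}
\|g\circ\psi\|_r\le C^r\|g\|_r\quad\text{if }\|\psi\|_r\le4 ,
\end{equation}
which follows by majorizing both Taylor series with geometric series. The next lemma is Yomdin's reparametrization step with a polynomial constant.

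\begin{lem}\label{yomdin}
Let $g:(0,1)^6\to\mathbb R^{18}$ satisfy $\|g\|_r\le Y^r$, where $Y,r\ge2$. Then $g^{-1}([-1,1]^{18})$ is covered by the images of at most $(Yr)^C$ maps $\psi:(0,1)^6\to(0,1)^6$ for which $g\circ\psi$ takes values in $[-2,2]^{18}$ and $\|g\circ\psi\|_r\le4$.
\end{lem}

\begin{pf}
Cover $(0,1)^6$ by $O((C_2Y)^6)$ cubes of side $1/(C_2Y)$, and rescale each to unit size. On each of them $g=p+e$, where $p$ is a Taylor polynomial of degree $r-1$ and $\|e\|_r\le(C/C_2)^r$. Apply the cited theorem to the graph of $p$ over $\{|p|_\infty<\frac32\}$, after rescaling $[-\frac32,\frac32]$ to $[0,1]$. This gives $r^C$ maps with $\|\psi\|_r\le1$ and $\|p\circ\psi\|_r\le3$. By (\ref{comp}), $\|e\circ\psi\|_r\le\frac12$ if the constant $C_2$ is large.
\end{pf}

Set $r=\lceil\log S\rceil$. Parametrize an open cube containing all the initial values $(y(0),z(0))$ by an affine map $\iota:(0,1)^6\to\mathbb R^{18}$. We claim that for $0\le i\le S/\Lambda$ the parameters of the solutions with $\J\le S^2$ are covered by the images of at most $(\log S)^{C(i+1)}$ maps $\psi$ with the following property. In the coordinates of some box, $\Phi^i\circ\iota\circ\psi$ takes values in $[-2,2]^{18}$ and has norm $\|\cdot\|_r$ at most $4$.

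For $i=0$, apply Lemma \ref{yomdin} to $\iota$ in the coordinates of each box. Suppose the claim holds for $i$. Cauchy's estimates on the polydisc and (\ref{comp}) bound the norm of $\Phi^{i+1}\circ\iota\circ\psi$, in the coordinates of any box, by $S^CC^r$. This is at most $Y^r$ for a constant $Y$. Every solution to be counted lies in some box at time $(i+1)\Lambda$. Applying Lemma \ref{yomdin} for each box multiplies the number of maps by at most $\Lambda^C(Yr)^C$, and the claim follows.

At $i=S/\Lambda$, each map contributes at most $CS^3$ to the integral of $\Next(S^2)$, the factor $S^3$ coming from $M=Sx$. So (\ref{ae}) applies with $\Psi(S)=CS\log\log S/\log S$.

Conditions (\ref{H}) and (\ref{G}) hold for almost every terminal state, so Theorem \ref{pinned} supplies the matching lower bound. A local minimizer that is not strict is a limit of others with the same cost, which is impossible when $\Next$ is finite. We have now established the main theorem.

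\begin{thm}\label{mainthm}
Let the three moments of inertia be distinct. For every initial state and almost every terminal state, all local minimizers of Problem \ref{prob} are strict, and
\[
\log\Nmin(E)\asymp\log\Next(E)\asymp\frac{\sqrt E\,\log\log E}{\log E}\qquad(E\to\infty).
\]
\end{thm}

\subsection{The Symmetric Body}

If two moments coincide, label the axes so that $a_1=a_2$. Then $M\times AM=(a_3-a_1)M_3\,M\times e_3$, and $b_3$ is constant. Linearize (\ref{ext}) and discard the skew terms, which do not affect norms. This gives
\begin{align*}
\tfrac d{dt}|\delta M_3|&\le|\delta\tau|,& \tfrac d{dt}|\delta M|&\le CS|\delta M_3|+|\delta\tau|,\\
\tfrac d{dt}|\delta\tau|&\le C|\tau||\delta M|+C|\delta b|,& \tfrac d{dt}|\delta b|&\le C|b||\delta M|+CS|\delta b_3| .
\end{align*}
Hence $V=|\delta M_3|+S^{-1/4}|\delta M|+S^{-3/4}|\delta\tau|+S^{-3/2}|\delta b|+|\delta b_3|$ satisfies
\[
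\dot V\le C\big(S^{3/4}+S^{-1/2}|\tau|+S^{-5/4}|b|\big)V .
\]
By (\ref{apriori}) and $\J\le S^2$, the bracket has integral $O(S^{3/4})$. The attitude variation is at most $C\int|\delta M|$. So the Jacobian of the shooting map is at most $\exp(CS^{3/4})$, on a set of volume at most $S^C$. Applying (\ref{ae}) gives the following bound, which shows that (\ref{main}) needs an intermediate axis.

\begin{thm}
If at least two moments of inertia coincide, then $\log\Next(E)=O(E^{3/8})$ for every initial state and almost every terminal state.
\end{thm}

\section{The Discrete-Time Problem}\label{sec:disc}

With $h=1/N$, the discrete problem of \cite{HLSB} minimizes $\sum_{k=1}^{N-1}|\tau_k|^2$ subject to
\[
R_{k+1}=R_ke^{h\hat\Omega_k},\qquad M_k=e^{-h\hat\Omega_k}(M_{k-1}+h\tau_k),\qquad\Omega_k=AM_k .
\]
The values $R_0$ and $\Omega_0$ are given, and $R_N=R_T$, $\Omega_{N-1}=\Omega_T$. Let $\Pi^N$ be the piecewise linear function with value $R_{k+1}M_k$ at $k/(N-1)$. Its increments are $hR_k\tau_k$, so the discrete cost is a constant multiple of $\int|\dot\Pi^N|^2$. A standard approximation argument now applies.

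\begin{cor}
Take boundary data for which Theorem \ref{mainthm} holds, and fix $E$. For all sufficiently large $N$, the discrete problem has at least $\Nmin(E)$ local minimizers.
\end{cor}

\begin{pf}
If $\Pi^N$ is bounded in $H^1$, the piecewise geodesic interpolant $R^N$ of the $R_k$ has body velocity $A(R^N)^\top\Pi^N+o(1)$. So every weak limit of $\Pi^N$ is the momentum of an admissible curve.

Now let $R$ be a strict local minimizer, with momentum $\Pi$. Sample it at the times $kh$, and move $R_1$ and $R_{N-1}$ by $O(h^2)$ to meet the velocity conditions. Then $\dot\Pi^N-\dot\Pi$ is $O(1)$ on four subintervals and $O(h)$ on the others. Thus $\Pi^N\to\Pi$ in $H^1$.

Minimize the discrete cost over the compact set on which $\Pi^N$ lies in a fixed small closed $H^1$ ball about $\Pi$. By lower semicontinuity and strictness, the minimizers converge weakly to $\Pi$, and their Dirichlet integrals converge. They therefore converge strongly, and are interior for large $N$. Apply this to each of the finitely many local minimizers of cost at most $E$.
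\end{pf}

\section{Conclusion}

For an asymmetric rigid body and almost every terminal state, we determined the order of the logarithm of the number of locally optimal minimum-effort maneuvers, and of the number of extremals. The minimizers come from the freedom to place each flip about the intermediate axis in one of many turns. They are expensive maneuvers with many revolutions, and our results do not say how often a solver started near the global optimum would meet them.

Two questions remain open. The first is whether the ratio of $\log\Nmin(E)$ to $\sqrt E\log\log E/\log E$ converges. The second is the exact order for rest-to-rest data. There $P_\perp=0$, so $\M$ vanishes, and the upper bound does not apply. For such data we have only the lower bound of Theorem \ref{deep}.

\end{document}
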